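# The plateaus of the epsilon-lambda plot in hierarchical models

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient influence function can be approximated without being derived. One contaminates a distribution with a spike of mass $\epsilon$ and width $\lambda$, projects the result onto the model, and takes a difference quotient of the parameter. Carone, Luedtke and van der Laan (2016) proposed this procedure and suggested tuning it by finding a region of the $(\epsilon,\lambda)$ plane on which the quotient is constant. We ask how many such regions there are and what each of them computes. We answer this for every nonparametric hierarchical log-linear model on a cube, which includes undirected graphical models. The plane splits into finitely many plateaus, indexed by the principal sequence of partitions of the model's hypergraph, and we give the value on each. A false plateau may return the efficient influence function of a larger model, or a function that is not an influence function at all. The procedure is correct for all smooth parameters if and only if $\epsilon=o(\lambda^{\alpha_1})$, where $\alpha_1$ is an explicit rational number smaller than the order of interaction. For pairwise interactions on a graph $G$, $\alpha_1=2-1/m_2(G)$, where $m_2$ is the 2-density. No other method of projection reproduces the derivative on a larger region.

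**Keywords:** efficient influence function, graphical models, information projection, numerical differentiation, principal sequence of partitions.

## 1 Introduction

Structural assumptions improve the precision of an estimator only if the estimator makes use of them. In infinite-dimensional models, this is usually arranged through the efficient influence function (EIF), which can be hard to derive. For undirected graphical models, for example, Phung and Shpitser (2026) characterize the influence functions but do not identify the efficient one. Numerical substitutes for the derivation are therefore attractive.

For nonparametric models, Frangakis et al. (2015) proposed a difference quotient in the direction of a point mass. Luedtke et al. (2015) and Ichimura and Newey (2015) smoothed the point mass. Carone et al. (2016) extended the method to constrained models by projecting the contaminated distribution back onto the model. They showed, under regularity conditions, that the EIF is recovered when the contamination mass $\epsilon$ tends to zero first and the bandwidth $\lambda$ second. Other approaches use automatic differentiation (Luedtke, 2024) or Monte Carlo approximation (Agrawal et al., 2024).

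A computer must choose $\epsilon$ and $\lambda$ together. With $d$ continuous variables, Carone et al. (2016) recommend $\epsilon\ll\lambda^{2d}$. The published version of their paper has an error bound of order $\epsilon\lambda^{-d}+\lambda^2$, as reported by Jordan et al. (2022), who refine the analysis for causal parameters in nonparametric models. Requirements of this kind soon exceed machine precision. Carone et al. therefore also propose the *epsilon-lambda plot*, in which the quotient is tabulated on a logarithmic grid and the answer is read from a region where it is constant. To our knowledge, it has not been asked whether this region is unique, or what any other such region would mean.

We answer these questions for hierarchical log-linear models, whose projections generally have no closed form. We also replace the sufficient rate conditions above by necessary and sufficient ones, which depend on the pattern of interactions and not on $d$. The partitions that govern the answer were introduced by Narayanan (1991) and used for clustering random variables by Chan et al. (2016). The nearest asymptotic problem that we know is tropical maximum likelihood estimation (Agostini et al., 2021; Boniface et al., 2024), which concerns the orders of magnitude of likelihood critical points on a finite sample space. Here the sample space is continuous, and we need the projection up to an error $o(\epsilon)$ in total variation.

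Section 2 states the main result and deduces it from three technical results, which are presented in Section 3. Section 4 gives the sharp rules for choosing $\epsilon$ and $\lambda$. Section 5 contains examples, and Section 6 concludes. Theorems 2 to 6 are proved in the Appendix.

## 2 Limits of the numerical influence function

### 2.1 Preliminaries

Let $X$ take values in $[0,1]^d$. Let $\mathcal F$ be a family of at least two subsets of $\{1,\dots,d\}$ that covers all coordinates, with no member contained in another. We call its members *facets* and their subsets *faces*. Put
$$\mathcal V:=\Big\{u\mapsto\sum_{F\in\mathcal F}v_F(u_F):\ \text{each } v_F \text{ is Lebesgue integrable}\Big\}.$$
The hierarchical model $\mathscr M$ consists of the distributions whose log-density lies in $\mathcal V$ (see, e.g., Stone, 1994). Undirected graphical models arise when $\mathcal F$ is the set of maximal cliques of a graph (Lauritzen, 1996).

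Throughout, $P\in\mathscr M$ has a continuous, strictly positive density $p$ on $[0,1]^d$, and $x\in(0,1)^d$ is fixed. We write $p_A$ for the marginal density of $X_A$, $E_A$ for conditional expectation given $X_A$ under $P$, and $\|\cdot\|_s$ for the $L_s(P)$ norm. The orthogonal projection of $L_2(P)$ onto $\mathcal V\cap L_2(P)$ is $\Pi$. Constants $c,C>0$ may change between occurrences but do not depend on $\epsilon$ or $\lambda$. We write $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $c\le a/b\le C$.

We use the uniform product kernel recommended by Carone et al. (2016). Let
$$W_A:=\{u:|u_i-x_i|<\lambda/2\text{ for all }i\in A\},$$
with $\lambda$ small enough that these intervals lie in $(0,1)$. Let $H_{x,\lambda}$ be uniform on $W_{\{1,\dots,d\}}$, and put
$$h:=dH_{x,\lambda}/dP,\qquad h_A:=E_Ah=\lambda^{-|A|}1_{W_A}/p_A .$$
The contaminated distribution is $P_{\epsilon,\lambda}:=(1-\epsilon)P+\epsilon H_{x,\lambda}$, where $0<\epsilon<1$. Its projection $P^*_{\epsilon,\lambda}$ maximizes $\int\log q\,dP_{\epsilon,\lambda}$ over the densities $q$ in $\mathscr M$. For a parameter $\Psi$, the epsilon-lambda plot displays
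$$S_{\epsilon,\lambda}:=\frac{\Psi(P^*_{\epsilon,\lambda})-\Psi(P)}{\epsilon}.$$

We consider parameters satisfying the following condition.

**(A1)** For some continuous $f$ on $[0,1]^d$, as $Q\to P$ in total variation within $\mathscr M$,
$$\Psi(Q)-\Psi(P)=\int f\,d(Q-P)+o(\|dQ/dP-1\|_1).$$

This covers, for instance, differentiable functions of finitely many moments. By Theorem 2 below, the EIF is $\phi_P=\Pi f-\int f\,dP$. We put
$$g:=f-\Pi f.$$
This is the part of the influence function $f-\int f\,dP$ that knowledge of the model allows us to discard. Note that $E_Ag=0$ for every face $A$.

### 2.2 A single conditional independence

Suppose that $X=(X_1,X_2,Z)$ with $Z\in[0,1]^s$, and that the model asserts the independence of $X_1$ and $X_2$ given $Z$. Let $P$ be uniform, and let $\Psi(Q)=\int f\,dQ$ with $f(u)=(u_1-\frac12)(u_2-\frac12)$. Then $\phi_P=0$.

The projection retains the $(X_1,Z)$ and $(X_2,Z)$ marginals of $P_{\epsilon,\lambda}$. Under it, $Z$ falls in its window with probability $\epsilon+(1-\epsilon)\lambda^s$. Given this event, $X_1$ and $X_2$ are independent, and each is drawn from the spike with probability $\epsilon/\{\epsilon+(1-\epsilon)\lambda^s\}$. Hence
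$$S_{\epsilon,\lambda}=\frac{\epsilon}{\epsilon+(1-\epsilon)\lambda^s}\,f(x).\tag{2.1}$$
There are two plateaus, with values $0$ and $f(x)$. If $s=10$, the factor in (2.1) exceeds $0.9999$ for all $\lambda\le10^{-2}$ and $\epsilon\ge10^{-16}$. A plot over that range is flat everywhere, at the wrong value.

This example also disproves an expectation stated in Section 4.1 of Carone et al. (2016), that smoothing is unnecessary for parameters that are continuous in the distribution function. The unsmoothed contamination $(1-\epsilon)P+\epsilon\delta_x$ already satisfies the conditional independence, and its difference quotient is $f(x)$.

### 2.3 Arbitrary hierarchical models

The letter $\mathcal G$ always denotes a nonempty subfamily of $\mathcal F$, and $U(\mathcal G)$ is the union of its members. For a partition $\pi$ of $\mathcal F$ and $\alpha\in\mathbb R$, let
$$c_\alpha(\pi):=\sum_{\mathcal G\in\pi}\{|U(\mathcal G)|-\alpha\}.$$
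The function $\alpha\mapsto\min_\pi c_\alpha(\pi)$ is concave and piecewise linear. We call its breakpoints $\alpha_1>\dots>\alpha_N\ge0$ the *critical exponents*, and set $\alpha_0:=+\infty$ and $\alpha_{N+1}:=-\infty$.

The function $\mathcal G\mapsto|U(\mathcal G)|$ is submodular. By Narayanan (1991), there is therefore a unique minimizer $\pi_j$ on each interval $(\alpha_{j+1},\alpha_j)$, and these minimizers become coarser as $j$ increases. They form the *principal sequence of partitions*, which runs from the partition $\pi_0$ into singletons to $\pi_N=\{\mathcal F\}$. Comparing each possible block with its singletons gives
$$\alpha_1=\max_{|\mathcal G|\ge2}\frac{\sum_{F\in\mathcal G}|F|-|U(\mathcal G)|}{|\mathcal G|-1}\ <\ k:=\max_{F\in\mathcal F}|F|.\tag{2.2}$$
The inequality holds because $U(\mathcal G)$ is strictly larger than each member of $\mathcal G$.

A sequence $(\epsilon,\lambda)\to(0,0)$ lies in *region $j$* if $\lambda^{\alpha_j}\ll\epsilon\ll\lambda^{\alpha_{j+1}}$, where a condition with an infinite exponent is void. To describe the transitions between regions, define weights by
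$$m_{\mathcal G}:=\epsilon^{-1}\lambda^{|U(\mathcal G)|}p_{U(\mathcal G)}(x)\prod_{F\in\mathcal G}b_F,\qquad \sum_{\mathcal G\ni F}m_{\mathcal G}=1\quad\text{for each }F\in\mathcal F.\tag{2.3}$$
These equations have a unique positive solution $(b_F)$. Indeed, they are the stationarity conditions of $\sum_{\mathcal G}m_{\mathcal G}-\sum_F\log b_F$, which is strictly convex and coercive in $(\log b_F)$.

**Theorem 1.** *Suppose that (A1) holds and $(\epsilon,\lambda)\to(0,0)$.*

*(a) In region $j$,*
$$S_{\epsilon,\lambda}\ \longrightarrow\ \phi_P(x)+\sum_{\mathcal G\in\pi_j}E_{U(\mathcal G)}g\,(x).\tag{2.4}$$

*(b) More generally, suppose that*
$$|\log(\epsilon/\lambda^{\alpha_j})|\to\infty\quad\text{for each critical exponent }\alpha_j\text{ that is an integer}.\tag{2.5}$$
*Then $S_{\epsilon,\lambda}=\phi_P(x)+\sum_{\mathcal G}m_{\mathcal G}E_{U(\mathcal G)}g\,(x)+o(1)$.*

*Proof.* By Theorem 4, the remainder in (A1) is $o(\epsilon)$. Integrating the expansion (3.1) against $f$ and using self-adjointness gives
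$$S_{\epsilon,\lambda}=\int\Big\{\phi_P+\sum_{\mathcal G}m_{\mathcal G}E_{U(\mathcal G)}g\Big\}dH_{x,\lambda}+o(1).$$
The functions $\phi_P$ and $E_{U(\mathcal G)}g$ are continuous by Theorem 2, and $0<m_{\mathcal G}\le1$. This proves (b). In region $j$, condition (2.5) holds, and Theorem 3 shows that $m_{\mathcal G}\to1\{\mathcal G\in\pi_j\}$. This proves (a). ∎

In region 0 every term of the sum in (2.4) vanishes, and the EIF is recovered. In later regions, the facets in a block act as a single facet, and part of $g$ reappears. If the hypergraph $\mathcal F$ is connected, then $\alpha_N>0$ and the last plateau has the value $f(x)-\int f\,dP$, as though no model had been specified.

## 3 Supporting technical results

### 3.1 Properties of the two projections

Let $\mathcal L$ be the set of functions $r\ge0$ with $E_Fr=1-\epsilon+\epsilon h_F$ for every facet $F$. These are the $P$-densities of the distributions that share the facet marginals of $P_{\epsilon,\lambda}$. For $r\ge0$ and $r'>0$, write
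$$D(r\|r'):=\int\{r\log(r/r')-r+r'\}\,dP.$$

**Theorem 2.**

*(a) The projection $P^*_{\epsilon,\lambda}$ exists and is unique, and $\rho:=dP^*_{\epsilon,\lambda}/dP$ lies in $\mathcal L$. If $r\in\mathcal L$ is bounded and $\log\rho'\in\mathcal V$ is bounded, then $D(r\|\rho)\le D(r\|\rho')$.*

*(b) For $y\in L_2(P)$, $\|\Pi y\|_\infty\le C\max_F\|E_Fy\|_\infty$, where $C$ depends only on $d$ and an upper bound for $\max p/\min p$. The operator $\Pi$ preserves continuity. It extends to a bounded operator on $L_1(P)$ that fixes $\mathcal V$ and annihilates each $y$ with $E_Fy=0$ for all $F$.*

*(c) The tangent space of $\mathscr M$ at $P$ is the set of mean-zero elements of $\mathcal V\cap L_2(P)$.*

Part (a) is an application of the theory of Csiszár (1975), and part (c) is the expected description of the tangent space. Part (a) lets us locate $\rho$ without solving for it. It suffices to find a function $r$ with the correct marginals and a nearby function $\rho'$ with the correct product form. We never need $\log\rho$ to be bounded.

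### 3.2 Limits of the weights

Call a sequence $(\epsilon,\lambda)\to(0,0)$ *settled* if every $m_{\mathcal G}$ converges and $\epsilon\lambda^{-\beta}$ converges in $[0,\infty]$ for every rational $\beta$. Every sequence has a settled subsequence, so it suffices to prove our asymptotic statements along settled sequences. Along such a sequence, we say that

- a set $A$ of coordinates is *light* if $\epsilon\ll\lambda^{|A|}$;
- a family $\mathcal G$ is *active* if $\lim m_{\mathcal G}>0$;
- a family $\mathcal G$ is *isolated* if $F\cap U(\mathcal G)$ is light for every facet $F\notin\mathcal G$.

**Theorem 3.** *Along a settled sequence, the maximal active families are isolated and form a partition $\pi^+$ of $\mathcal F$. In region $j$, the active families are exactly the blocks of $\pi_j$, and their weights tend to one. Under (2.5), every active family is isolated.*

### 3.3 Expansion of the projected distribution

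**Theorem 4.** *As $(\epsilon,\lambda)\to(0,0)$ in any manner, $\|\rho-1\|_1=O(\epsilon)$. Under (2.5),*
$$\Big\|\frac{\rho-1}{\epsilon}-\Pi(h-1)-\sum_{\mathcal G}m_{\mathcal G}(I-\Pi)h_{U(\mathcal G)}\Big\|_1\longrightarrow0.\tag{3.1}$$

The mechanism is as follows. To reproduce the spike in each facet marginal, the model multiplies $p$ by factors $1+b_F1_{W_F}$. When their product is expanded, the term indexed by $\mathcal G$ places mass about $\epsilon m_{\mathcal G}$ on $W_{U(\mathcal G)}$. A linearization in $\epsilon$ sees only the terms with $|\mathcal G|=1$. A false plateau occurs when one of the other terms carries mass of order $\epsilon$.

## 4 Practical considerations

### 4.1 Selection of $\epsilon$ and $\lambda$

The next result gives the exact extent of the correct plateau. It also shows that the restriction comes from the model and not from the Kullback–Leibler divergence.

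**Theorem 5.** *For a sequence $(\epsilon,\lambda)\to(0,0)$, the following are equivalent.*

*(a) $\epsilon\ll\lambda^{\alpha_1}$.*

*(b) $S_{\epsilon,\lambda}\to\phi_P(x)$ for every parameter satisfying (A1).*

*(c) There exist $Q_{\epsilon,\lambda}\in\mathscr M$ such that, for every bounded measurable $f$,*
$$\frac1\epsilon\int f\,d(Q_{\epsilon,\lambda}-P)-\int\Pi f\,d(H_{x,\lambda}-P)\longrightarrow0 .$$

The second integral in (c) is the EIF of $Q\mapsto\int f\,dQ$ averaged over the spike. This is what the procedure is designed to compute at bandwidth $\lambda$. When (a) fails, no rule for selecting an element of the model computes it correctly for all $f$.

### 4.2 Parameters that depend on the density

Some parameters fail (A1) because they are sensitive to the height of the spike. For these we use a remainder condition of the kind in Theorem 4 of Carone et al. (2016).

**(A2)** For some continuous $f$, $|\Psi(Q)-\Psi(P)-\int f\,d(Q-P)|\le C\|dQ/dP-1\|_2^2$ whenever $Q\in\mathscr M$ and $\|dQ/dP-1\|_\infty\le1/2$.

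**Theorem 6.** *Under (A2), with $\phi_P=\Pi f-\int f\,dP$ and $k$ as in (2.2),*
$$\Big|S_{\epsilon,\lambda}-\int\phi_P\,dH_{x,\lambda}\Big|\le C\epsilon\lambda^{-k}\qquad\text{whenever }\epsilon\lambda^{-k}\le c.$$
*For the average density $\Psi(Q)=\int q(u)^2du$ and any sequence $(\epsilon,\lambda)\to(0,0)$, we have $S_{\epsilon,\lambda}\to\phi_P(x)$ if and only if $\epsilon\ll\lambda^k$.*

The rule $\epsilon\ll\lambda^k$ is therefore valid under either (A1) or (A2), and its exponent cannot be lowered. With pairwise interactions it reads $\epsilon\ll\lambda^2$ for any number of variables, although the constants may depend on $d$.

## 5 Illustrations

### 5.1 Example 1: Decomposable models

Suppose that the facets $F_1,\dots,F_t$ are ordered so that, for $l\ge2$, the separator $B_l:=F_l\cap(F_1\cup\dots\cup F_{l-1})$ lies in an earlier facet. Choose one such facet as the parent of $F_l$, and put $B_1:=\emptyset$. For $\alpha>0$, adding the members of $\mathcal G$ in order shows that
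$$|U(\mathcal G)|-\alpha\ \ge\sum_{F_l\in\mathcal G}\{|F_l|-\max(\alpha,|B_l|)\}.$$
Equality holds for the blocks obtained by joining $F_l$ to its parent whenever $|B_l|>\alpha$. These blocks therefore minimize $c_\alpha$, and the positive critical exponents are the nonzero separator sizes.

The sets $U(\mathcal G)$, $\mathcal G\in\pi_j$, generate a larger decomposable model $\mathscr M_j$. By the usual factorization of a decomposable model into conditional distributions, its projection operator is
$$\Pi_j=\sum_{\mathcal G\in\pi_j}E_{U(\mathcal G)}-\sum_BE_B,$$
where $B$ runs over the remaining separators, counted with multiplicity. Since $E_Bg=0$, the limit (2.4) equals $\Pi_jf(x)-\int f\,dP$.

Thus each plateau is the EIF of a model $\mathscr M_j$. For noncritical $\alpha$, the choice $\epsilon=\lambda^\alpha$ makes the procedure forget the separators of dimension greater than $\alpha$.

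### 5.2 Example 2: Pairwise interactions

Let $\mathcal F$ be the edge set of a graph $G$. The 2-density $m_2(G)$ is the maximum of $(e-1)/(v-2)$ over subgraphs with $e\ge2$ edges and $v$ vertices. Formula (2.2) becomes
$$\alpha_1=2-1/m_2(G).$$
This equals $1$ for a tree, $d/(d-1)$ for a cycle, and $2d/(d+1)$ for a complete graph.

The last critical exponent also has a classical meaning. By Lovász and Yemini (1982), $G$ is generically rigid in the plane if and only if the minimum of $\sum_{\mathcal G\in\pi}\{2|U(\mathcal G)|-3\}$ over partitions of its edges is $2d-3$. This sum is $2c_{3/2}(\pi)$. Hence $\alpha_N\ge3/2$ exactly when $G$ is generically rigid, and in that case the procedure ignores the whole model once $\epsilon\gg\lambda^{3/2}$.

For the cycle with $d\ge3$, Theorem 1(b) gives the transition explicitly. Take $\epsilon=\tau\lambda^{d/(d-1)}$ with $\tau>0$ fixed. A proper subfamily with $e\ge2$ edges has weight $O\{(\epsilon/\lambda)^{e-1}\}$, which tends to zero. Equations (2.3) then yield $S_{\epsilon,\lambda}\to\phi_P(x)+m\,g(x)$, where $m\in(0,1)$ solves
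$$\frac{m}{(1-m)^d}=\frac{\tau^{d-1}p(x)}{\prod_{F\in\mathcal F}p_F(x)}.$$

### 5.3 Example 3: A plateau that is not an influence function

Consider the graphical model with cliques $\{1,3,4\}$, $\{2,3,4\}$, $\{1,5\}$ and $\{2,5\}$. Here
$$\min_\pi c_\alpha(\pi)=\min(10-4\alpha,\ 8-3\alpha,\ 7-2\alpha,\ 5-\alpha),$$
so the critical exponents are $2$ and $3/2$. For $\lambda^2\ll\epsilon\ll\lambda^{3/2}$ the first two cliques merge, and the procedure returns $\tilde\phi:=\phi_P+E_{\{1,2,3,4\}}g$.

Take $p(u)\propto(1+u_1u_5)(1+u_2u_5)$. Let $\Psi(Q)=\int f\,dQ$ for the fixed function $f(u_1,u_2):=E_P(X_5\mid X_1=u_1,X_2=u_2)$. Direct integration gives
$$f(0,0)+f(1,1)=\tfrac{31}{28}\ne\tfrac{10}{9}=f(0,1)+f(1,0).$$
Thus $f$ is not additive. Since $\{1,2\}$ is not a face, $g\ne0$. The function $s(u):=u_5-E_PX_5$ is a score in $\mathscr M$, and
$$\int(\tilde\phi-\phi_P)s\,dP=\int gf\,dP=\|g\|_2^2>0.$$
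Hence $\tilde\phi$ is not a gradient of $\Psi$. Suppose that $P$ is used as an initial estimate while the data have density proportional to $pe^{ts}$. The one-step estimator based on $\tilde\phi$ then has bias $t\|g\|_2^2+o(t)$, which is of first order in the initial error.

## 6 Concluding remarks

Flatness of the epsilon-lambda plot does not certify that the EIF has been found. Every connected hierarchical model considered here has a false plateau, and using one can cost efficiency or introduce first-order bias. On the other hand, the correct plateau is larger than earlier bounds indicate, and its boundary can be read from the hypergraph without any knowledge of the EIF.

Our results assume a positive continuous density on a cube and a uniform kernel. When $\epsilon\asymp\lambda^{\alpha_j}$ for an integer critical exponent, we have shown that the quotient is bounded under (A1) and is wrong for some parameter. We have not determined its limit there, except in (2.1). The plateaus of models with latent variables also remain to be described.

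## Appendix

Let $\Lambda_A$ integrate out the coordinates outside $A$ with respect to Lebesgue measure. The ANOVA components of $v$ are $v^A:=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Lambda_{A'}v$. The operator $\Lambda v:=\sum_{A\text{ a face}}v^A$ is a projection with range $\mathcal V$, and it is orthogonal in Lebesgue $L_2$. In particular, $\mathcal V\cap L_2(P)$ is closed, and a bounded element of $\mathcal V$ has bounded components.

For fixed $z$, the substitutions $v\mapsto v(u_F,z_{-F})$ commute, and each fixes the functions of $u_F$. Inclusion–exclusion therefore gives, for $v=\sum_Fv_F$,
$$v(u)=\sum_{\emptyset\ne\mathcal H\subseteq\mathcal F}(-1)^{|\mathcal H|-1}v(u_{\cap\mathcal H},z_{-\cap\mathcal H}).\tag{A.1}$$
This identity passes to almost everywhere limits, for almost every $(u,z)$. Integrating over $z$ shows that an integrable almost everywhere limit of elements of $\mathcal V$ belongs to $\mathcal V$.

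### Proof of Theorem 2

(a) The set $\mathcal L$ is convex and closed in $L_1(P)$. It contains $r_0:=1-\epsilon+\epsilon h$, which is bounded above and away from zero. By Theorems 2.1 and 2.2 of Csiszár (1975), $D(\cdot\|1)$ has a minimizer $\rho$ on $\mathcal L$, and $D(r_0\|\rho)\le D(r_0\|1)<\infty$. Hence $\rho>0$ almost everywhere and $\log\rho$ is Lebesgue integrable.

Let $dQ=\rho\,dP$. Suppose that $y$ is bounded and $\int yv\,dQ=0$ for all bounded $v\in\mathcal V$. Then $(1+ty)\rho\in\mathcal L$ for small $|t|$, and differentiating at $t=0$ gives $\int y\log\rho\,dQ=0$. By the Hahn–Banach theorem, $\log\rho$ is an $L_1(Q)$ limit of elements of $\mathcal V$. It therefore belongs to $\mathcal V$, and $Q\in\mathscr M$.

Since the prescribed marginals are bounded, $\int rv\,dP=\int\rho v\,dP$ for all $r\in\mathcal L$ and $v\in\mathcal V$. For $Q'\in\mathscr M$, this gives
$$\int\log(q/q')\,dP_{\epsilon,\lambda}=\int\log(q/q')\,dQ\ge0,$$
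with equality only if $Q'=Q$. Thus $Q=P^*_{\epsilon,\lambda}$. Taking $v=\log(\rho/\rho')$ gives $D(r\|\rho')=D(r\|\rho)+D(\rho\|\rho')$.

(b) Let $v=\Pi y$ and $\kappa=\max_F\|E_Fy\|_\infty$. Then $|E_Av|=|E_Ay|\le\kappa$ for every face $A$. Put $[v]_B:=\|\Lambda_B(v^2)\|_\infty^{1/2}$. We show by induction on $|B|$ that $[v]_B\le C\kappa$ for every set $B$ of coordinates.

Write $v=v'+v''$, where $v'$ is the sum of $v^A$ over faces $A\supseteq B$. The remainder $v''$ is a signed sum of at most $4^d$ terms $\Lambda_{A'}v$ with $A'\not\supseteq B$, and it vanishes if $B=\emptyset$. Jensen's inequality gives $[\Lambda_{A'}v]_B\le[v]_{A'\cap B}$, so $[v'']_B\le C\kappa$ by induction.

Orthogonality of the components gives $\Lambda_B(v'^2)=\sum_{A\supseteq B}\Lambda_B\{(v^A)^2\}$. The operators $E_B$ and $\Lambda_B$ are comparable on nonnegative functions. Consequently,
$$c\,\Lambda_B(v'^2)\le E_B(v'^2)=\sum_{\text{faces }A\supseteq B}E_B(v^AE_Av)-E_B(v'v'')\le C\kappa\{\Lambda_B(v'^2)\}^{1/2}.$$
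This completes the induction. The case $B=\{1,\dots,d\}$ is the asserted bound.

By duality, $\Pi$ extends boundedly to $L_1(P)$, with $\int y'\,\Pi y\,dP=\int y\,\Pi y'\,dP$ for bounded $y'$. The right side vanishes if all $E_Fy=0$, and then $\Pi y=0$. Truncating the functions $v_F$ shows that $\Pi$ fixes $\mathcal V$.

For continuity, put $p_t:=1-t+tp$ and $L_tv:=\Lambda(p_tv)$ on the Banach space of continuous elements of $\mathcal V$. The bound just proved did not use $P\in\mathscr M$, so it applies to each density $p_t$ with $0\le t\le1$. Since $\Lambda_FL_tv=\Lambda_F(p_tv)$, it yields $\|v\|_\infty\le C\|L_tv\|_\infty$ uniformly in $t$. Under such a bound, $L_1$ is onto whenever $L_0$ is (the method of continuity; Gilbarg and Trudinger, 2001, Theorem 5.2). Here $L_0$ is the identity. For continuous $y$, the equation $L_1v=\Lambda(py)$ thus has a continuous solution $v\in\mathcal V$, and this equation says that $v=\Pi y$.

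(c) For bounded $v\in\mathcal V$, the densities proportional to $pe^{tv}$ form a submodel with score $v-\int v\,dP$. Such scores are dense in the stated space. Conversely, the score of a submodel $q_t$ that is differentiable in quadratic mean is the limit in probability of $t^{-1}\log(q_t/p)\in\mathcal V$. It therefore lies in $\mathcal V$. ∎

### Proof of Theorem 3

Write $U=U(\mathcal G)$ and $U'=U(\mathcal G')$. Definition (2.3) and submodularity give
$$m_{\mathcal G}m_{\mathcal G'}\le C\,m_{\mathcal G\cup\mathcal G'}m_{\mathcal G\cap\mathcal G'}\qquad\text{if }\mathcal G\cap\mathcal G'\ne\emptyset,\tag{A.2}$$
$$m_{\mathcal G\cup\mathcal G'}\asymp m_{\mathcal G}m_{\mathcal G'}\,\epsilon\lambda^{-|U\cap U'|}\qquad\text{if }\mathcal G\cap\mathcal G'=\emptyset.\tag{A.3}$$
All weights are at most one. By (A.2), the union and intersection of two intersecting active families are active. Every facet belongs to an active family, so the maximal active families form a partition $\pi^+$. The union of two distinct blocks of $\pi^+$ is not active, so (A.3) shows that the blocks are isolated.

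Let $\mathcal G_F$ be the smallest active family containing $F$. If $F'\in\mathcal G_F$, every active family containing $F$ contains $F'$. The limiting weights sum to one for each of $F$ and $F'$, so the converse also holds, and $\mathcal G_{F'}=\mathcal G_F$. The families $\mathcal G_F$ thus form a partition $\pi^-$. Every active family is a union of blocks of $\pi^-$ and is contained in a block of $\pi^+$.

Write $\epsilon=\lambda^\alpha$, with $\alpha$ varying along the sequence. For every partition $\pi$,
$$\prod_{\mathcal G\in\pi}m_{\mathcal G}\asymp\lambda^{c_\alpha(\pi)}\prod_Fb_F .$$
In region $j$, the distance from $\alpha$ to the endpoints of $(\alpha_{j+1},\alpha_j)$, multiplied by $\log(1/\lambda)$, tends to infinity. For $\pi\ne\pi_j$, the affine function $c_\alpha(\pi)-c_\alpha(\pi_j)$ is positive on this interval. Hence
$$\prod_{\mathcal G\in\pi}m_{\mathcal G}\le C\lambda^{c_\alpha(\pi)-c_\alpha(\pi_j)}\to0.$$
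It follows that $\pi^-=\pi^+=\pi_j$. The blocks of $\pi_j$ are then the only active families, and their weights tend to one by (2.3).

Finally, suppose that $\mathcal G$ is active and that $F\cap U$ is not light for some $F\notin\mathcal G$. The active family $\mathcal G':=\mathcal G_F$ is disjoint from $\mathcal G$. By (A.3), $\mathcal G\cup\mathcal G'$ is active. Its weight is at most one, so $\epsilon\asymp\lambda^l$ for the integer $l=|U\cap U'|$. Since $\pi^-\ne\pi^+$, the sequence lies in no region. Thus $l$ is a critical exponent, and (2.5) fails. ∎

### Proof of Theorem 4

Work along a settled sequence. Let $t_{\mathcal G}\ge0$ be constants that vanish unless $\mathcal G$ is active and isolated, and that satisfy $\sum_{\mathcal G\ni F}t_{\mathcal G}=1$ for each $F$. Define
$$a:=\sum_{\mathcal G}t_{\mathcal G}h_{U(\mathcal G)},\qquad w:=\Pi(h-1-a),\qquad r:=1+\epsilon(a+w).$$
We shall prove that
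$$D(r\|\rho)+\|\rho-r\|_1=O(\epsilon),\quad\text{with }o(\epsilon)\text{ in place of }O(\epsilon)\text{ if }t_{\mathcal G}=\lim m_{\mathcal G}\text{ for all }\mathcal G.\tag{A.4}$$
By Theorem 3, the choice $t_{\mathcal G}=1\{\mathcal G\in\pi^+\}$ is always allowed. Since $\|a\|_1+\|w\|_1\le C$, it gives the first assertion of the theorem. Under (2.5), the choice $t_{\mathcal G}=\lim m_{\mathcal G}$ is allowed, and it gives (3.1).

*Step 1: $r$ has the correct marginals.* If $F\in\mathcal G$, then $E_Fh_{U(\mathcal G)}=h_F$. In general, $0\le E_Fh_U\le C\lambda^{-|F\cap U|}$. Since the families with $t_{\mathcal G}>0$ are isolated,
$$\epsilon\|E_F(h-1-a)\|_\infty\le\epsilon+C\sum_{\mathcal G\not\ni F}t_{\mathcal G}\,\epsilon\lambda^{-|F\cap U(\mathcal G)|}\to0.$$
Theorem 2(b) gives $\epsilon\|w\|_\infty\to0$. Hence $r$ is bounded and eventually positive. Also $E_Fr=1+\epsilon(h_F-1)$, so $r\in\mathcal L$.

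*Step 2: a nearby product.* Put
$$\rho':=e^{\epsilon w}\prod_F(1+b_F1_{W_F})=e^{\epsilon w}(1+\epsilon a'),\qquad a':=\sum_{\mathcal G}m_{\mathcal G}\frac{p_{U(\mathcal G)}}{p_{U(\mathcal G)}(x)}h_{U(\mathcal G)} .$$
Then $\log\rho'$ is a bounded element of $\mathcal V$. Because $t_{\mathcal G}$ vanishes off the active families, $a\le Ca'$, and so $r\le C\rho'$. Furthermore,
$$\rho'-r=(e^{\epsilon w}-1-\epsilon w)+\epsilon(e^{\epsilon w}a'-a).$$
The first term has $L_1$ norm at most $\epsilon^2\|w\|_\infty\|w\|_1=o(\epsilon)$. Therefore
$$\eta:=\epsilon^{-1}\|\rho'-r\|_1=\|a'-a\|_1+o(1)$$
is bounded. By continuity of $p$, it tends to zero if $t_{\mathcal G}=\lim m_{\mathcal G}$. Theorem 2(a) now gives
$$D(r\|\rho)\le D(r\|\rho')\le\int\frac{(r-\rho')^2}{\rho'}\,dP\le C\eta\epsilon.\tag{A.5}$$
It remains to show that $\|\rho-r\|_1\le C\sqrt\eta\,\epsilon$. Pinsker's inequality would give only $C\sqrt{\eta\epsilon}$, so we use the product form again.

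*Step 3: linearization away from the tall spikes.* Let $K$ be the complement of the union of the sets $W_A$ with $A$ not light. Then $P(K^c)=O(\epsilon)$, and hence $\int_{K^c}r\,dP=O(\epsilon)$. We have
$$\int(\sqrt\rho-\sqrt r)^2dP\le D(r\|\rho),\qquad|\rho-r|\le(\sqrt\rho-\sqrt r)^2+2\sqrt r\,|\sqrt\rho-\sqrt r|.$$
By (A.5) and the Cauchy–Schwarz inequality, $\int_{K^c}|\rho-r|\,dP\le C\sqrt\eta\,\epsilon$.

On $K$, each $\epsilon h_U$ tends uniformly to zero, so $r$ and $\rho'$ tend uniformly to one. Put $\ell:=\log(\rho/\rho')\in\mathcal V$. Then
$$\rho-r-r\ell=\{\rho-r-r\log(\rho/r)\}-r\log(r/\rho').$$
The expression in braces is nonnegative and has integral $D(r\|\rho)$. On $K$, the last term is eventually at most $2|r-\rho'|$ in absolute value. Combining these bounds,
$$\|\rho-r-1_Kr\ell\|_1\le C\sqrt\eta\,\epsilon.\tag{A.6}$$

*Step 4: extension from $K$.* We construct $\tilde\ell\in\mathcal V$ with
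$$\tilde\ell=\ell\text{ on }K,\qquad\int_{K^c}|\tilde\ell|\,dP\le C\lambda\int_K|\ell|\,dP.\tag{A.7}$$
Let $T_iv$ equal $v$ off $W_{\{i\}}$. On $W_{\{i\}}$, let it equal the Lebesgue average of $v$ over the values of $u_i$ outside the $i$th window. The operators $T_i$ are commuting idempotents. They preserve $\mathcal V$ and are bounded on $L_1$, uniformly for small $\lambda$. Write
$$\ell=\sum_A\ell_A,\qquad\ell_A:=\prod_{i\in A}(I-T_i)\prod_{i\notin A}T_i\,\ell,\qquad\tilde\ell:=\sum_{A\text{ light}}\ell_A .$$
Each $\ell_A$ vanishes off $W_A$, so $\tilde\ell=\ell$ on $K$.

Let $A$ be light. The function $\ell_A$ depends only on the values of $\ell$ off $\bigcup_{i\notin A}W_{\{i\}}$, and this union contains $K^c$. Thus $\|\ell_A\|_1\le C\int_K|\ell|\,dP$. For $i\notin A$ we have $\ell_A=T_i\ell_A$, and so $\int_{W_{\{i\}}}|\ell_A|\,dP\le C\lambda\|\ell_A\|_1$. This proves (A.7).

*Step 5: conclusion.* By (A.6), (A.7) and the uniform convergence of $r$ on $K$,
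$$\|\rho-r-\tilde\ell\|_1\le C\sqrt\eta\,\epsilon+o(1)\|\tilde\ell\|_1 .$$
Both $\rho$ and $r$ lie in $\mathcal L$, so $\Pi(\rho-r)=0$ and $\tilde\ell=-\Pi(\rho-r-\tilde\ell)$. Since $\Pi$ is bounded on $L_1(P)$, we obtain $\|\tilde\ell\|_1\le C\sqrt\eta\,\epsilon$. Therefore $\|\rho-r\|_1\le C\sqrt\eta\,\epsilon$, which proves (A.4). ∎

### Proof of Theorem 5

Under (a), the sequence lies in region 0. Theorem 1 gives (b). Theorems 3 and 4 give (c) with $Q_{\epsilon,\lambda}=P^*_{\epsilon,\lambda}$, because $(I-\Pi)h_F=0$.

Suppose now that (a) fails, and pass to a settled subsequence with $\epsilon\ge c\lambda^{\alpha_1}$. For $|\mathcal G|\ge2$ and $U=U(\mathcal G)$, put
$$M(\mathcal G):=\epsilon^{-1}\lambda^{|U|}\prod_{F\in\mathcal G}\epsilon\lambda^{-|F|},\qquad\text{so that}\quad m_{\mathcal G}\asymp M(\mathcal G)\prod_{F\in\mathcal G}m_{\{F\}}.$$
Each $M(\mathcal G)$ converges in $[0,\infty]$, and the limit is positive for a family attaining the maximum in (2.2). The set $U$ is not a face. Since $|F|\le|U|-1$ for $F\in\mathcal G$, we have $M(\mathcal G)\le\lambda^{|\mathcal G|}(\epsilon\lambda^{-|U|})^{|\mathcal G|-1}$. Hence
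$$\lim M(\mathcal G)>0\quad\text{implies}\quad\lambda^{|U|}\ll\epsilon.\tag{A.8}$$

**Failure of (b).** If only singletons were active, their weights would tend to one, and every $M(\mathcal G)$ would tend to zero. Thus $\pi^+$ has a block $\mathcal G$ with $|\mathcal G|\ge2$. Let $U=U(\mathcal G)$. By (A.8), $P(W_U)=o(\epsilon)$.

Use (A.4) with the weights of $\pi^+$. Then $\int_{W_U}r\,dP\ge\epsilon$ and $D(r\|\rho)\le C\epsilon$. The log-sum inequality gives $\int_{W_U}\rho\,dP\ge c_0\epsilon$ for some $c_0>0$.

Let $y:=\min(1,|\log\rho|)$, so that $(1-\rho)_+\le y\le2|\rho-1|$. Applying (A.1) to $\log\rho$ and integrating over $z$ gives $y\le\sum_{\mathcal H}\Lambda_{\cap\mathcal H}\,y$.

Choose a continuous $f_\delta$ with values in $[0,1]$ that equals one where $\max_{i\in U}|u_i-x_i|\le\delta/2$ and vanishes where this maximum exceeds $\delta$. Every face omits a coordinate of $U$. By Theorems 4 and 2(b), respectively,
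$$\int f_\delta(1-\rho)_+\,dP\le C\delta\|y\|_1\le C\delta\epsilon,\qquad\|\Pi f_\delta\|_\infty\le C\delta,$$
with $C$ independent of $\delta$. For $\Psi(Q)=\int f_\delta\,dQ$, we therefore have $\liminf S_{\epsilon,\lambda}\ge c_0-C\delta$, whereas $|\phi_P(x)|\le C\delta$. So (b) fails for small fixed $\delta$.

**Failure of (c).** Suppose that (c) holds, and write $Q=Q_{\epsilon,\lambda}$ and $\sigma=dQ/dP$. Then $(\sigma-1)/\epsilon-\Pi(h-1)$ tends weakly to zero in $L_1(P)$. By the Dunford–Pettis theorem, this sequence is bounded in $L_1(P)$ and uniformly integrable. Its $L_1$ norm on $W_A$ therefore tends to zero for each nonempty $A$.

If $U$ is not a face and $|y|\le1_{W_U}$, Theorem 2(b) gives $\|\Pi y\|_\infty\le C\lambda$. If $F$ is a facet and $|y|\le1_{W_F}$, the same theorem applied to $y-E_Fy$ gives $\|\Pi y-E_Fy\|_\infty\le C\lambda$. By duality, $\int_{W_U}|\Pi h|\,dP$ and $\int_{W_F}|\Pi h-h_F|\,dP$ are $O(\lambda)$. Consequently,
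$$\|\sigma-1\|_1=O(\epsilon),\qquad\int_{W_U}|\sigma-1|\,dP=o(\epsilon),\qquad\int_{W_F}|\sigma-1-\epsilon h_F|\,dP=o(\epsilon).\tag{A.9}$$

We first show that
$$\epsilon=O(\lambda^{|F\cap F'|})\quad\text{for distinct facets }F,F'.\tag{A.10}$$
We may assume that $B:=F\cap F'$ is nonempty. For each nonempty face $A$ we have $1_{W_A}\in\mathcal V$, and hence $Q(W_A)=P(W_A)+\epsilon+o(\epsilon)$. Applying (A.9) to $F\cup F'$ gives
$$P(W_B)+\epsilon+o(\epsilon)=Q(W_B)\ge Q(W_F)+Q(W_{F'})-Q(W_{F\cup F'})\ge2\epsilon-o(\epsilon),$$
which proves (A.10).

Choose $\mathcal G$ maximal among the families with $|\mathcal G|\ge2$ and $\lim M(\mathcal G)>0$, and let $U=U(\mathcal G)$. For $F\notin\mathcal G$ we have $M(\mathcal G\cup\{F\})=M(\mathcal G)\epsilon\lambda^{-|F\cap U|}$. By maximality, $F\cap U$ is light.

Draw $\xi_i$ uniformly inside the $i$th window and $\zeta_i$ uniformly outside it, all independently, and put $Z_A:=(\xi_A,\zeta_{-A})$. By (A.9) and Markov's inequality,
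$$\sigma(Z_A)=1+O_p(\epsilon\lambda^{-|A|})\ \text{ for all }A,\qquad\sigma(Z_U)=1+o_p(\epsilon\lambda^{-|U|}).\tag{A.11}$$
For the same reason, $\sigma(Z_F)\ge c\epsilon\lambda^{-|F|}$ with probability tending to one for each facet $F$.

Take a version of $\log\sigma$ that is everywhere a sum over facets. This is permissible because each $Z_A$ has a density. Identity (A.1), with $u=Z_U$ and $z=\zeta$, reads
$$\log\sigma(Z_U)=\sum_{\emptyset\ne\mathcal H\subseteq\mathcal F}(-1)^{|\mathcal H|-1}\log\sigma(Z_{U\cap(\cap\mathcal H)}).$$
Terms indexed by a light set are $o_p(1)$. These include all terms with $\mathcal H\not\subseteq\mathcal G$.

Consider a set $B=\cap\mathcal H$ that is not light, where $\mathcal H\subseteq\mathcal G$ and $|\mathcal H|\ge2$. By (A.10), $\epsilon\asymp\lambda^{|B|}$, and any two facets containing $B$ meet exactly in $B$. If $t\ge2$ members of $\mathcal G$ contain $B$, these terms have total coefficient
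$$\sum_{s=2}^t\binom ts(-1)^{s-1}=1-t<0.$$
Since $\sigma(Z_B)=O_p(1)$, their contribution is bounded below in probability.

Using the lower bounds for the singletons $\mathcal H\subseteq\mathcal G$, we conclude that
$$\log\sigma(Z_U)\ge\sum_{F\in\mathcal G}\log(\epsilon\lambda^{-|F|})-O_p(1)=\log\{M(\mathcal G)\,\epsilon\lambda^{-|U|}\}-O_p(1).$$
However, (A.8) and (A.11) give $\sigma(Z_U)=o_p(\epsilon\lambda^{-|U|})$. As $\lim M(\mathcal G)>0$, this is a contradiction. ∎

### Proof of Theorem 6

Let $s:=\Pi(h-1)$. Theorem 2(b) gives $\|s\|_\infty\le C\lambda^{-k}$ and $\|s\|_1\le C$. When $\epsilon\lambda^{-k}$ is small, the map
$$v\mapsto\epsilon s-\Pi(e^v-1-v)$$
is a contraction of $\{v\in\mathcal V:\|v\|_\infty\le2\epsilon\|s\|_\infty\}$ into itself. Its fixed point satisfies $\Pi(e^v-1)=\epsilon s$, so $e^v\in\mathcal L$. Theorem 2(a), with $r=\rho'=e^v$, shows that $\rho=e^v$.

The fixed-point equation gives $\|v\|_1\le C\epsilon+C\|v\|_\infty\|v\|_1$. Hence $\|v\|_1\le C\epsilon$ and $\|v\|_2^2\le C\epsilon^2\lambda^{-k}$. Since $\rho-1-\epsilon s=(I-\Pi)(e^v-1-v)$, it follows that
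$$\|\rho-1-\epsilon s\|_1+\|\rho-1\|_2^2\le C\epsilon^2\lambda^{-k}.$$
The stated bound follows from (A2) and the identity $\int fs\,dP=\int\phi_P\,dH_{x,\lambda}$.

The average density satisfies (A2) with $f=2p$, so the condition $\epsilon\ll\lambda^k$ is sufficient. For necessity, let $q=\rho p$ and choose a facet $F$ of size $k$. By Jensen's inequality and $\rho\in\mathcal L$,
$$\int(q-p)^2\ge\int(q_F-p_F)^2=\epsilon^2\lambda^{-k}\{1+o(1)\}.$$
Therefore
$$S_{\epsilon,\lambda}\ge\epsilon^{-1}\int2p\,d(P^*_{\epsilon,\lambda}-P)+\epsilon\lambda^{-k}\{1+o(1)\}.$$
Suppose that $\epsilon\lambda^{-k}\to\tau\in(0,\infty]$ along a subsequence. If $\tau=\infty$, the first term is bounded by Theorem 4, and $S_{\epsilon,\lambda}\to\infty$. If $\tau<\infty$, then $\epsilon\ll\lambda^{\alpha_1}$ by (2.2). The first term then tends to $\phi_P(x)$ by Theorem 1, and $\liminf S_{\epsilon,\lambda}\ge\phi_P(x)+\tau$. ∎
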